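# Candidate Control under Phragmén Is Hard for a Fixed Number of Voters and Unit Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Faliszewski et al. proved that constructive and destructive control by adding or deleting projects is NP-complete for Phragmén and Equal-Shares with unit costs. Their reductions use an unbounded number of voters. We show that for Phragmén, with the tie-breaking order given in the input, all four problems remain NP-complete with unit costs and a *fixed* number of voters (41,984 suffice). Under the same restrictions, they are W[P]-complete with respect to the number of controlled projects. Unless P = NP, they also have no polynomial-time $m^{1-\delta}$-approximation for any $\delta\in(0,1)$, where $m$ is the number of projects.

For Equal-Shares, we prove the same lower bounds with unit costs and an unbounded electorate, and with binary costs and one voter. In contrast, control under this rule takes polynomial time if the number of voters is fixed and costs are encoded in unary.

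## 1 Introduction

In participatory budgeting, residents vote on which projects should be paid for from a common budget. The usual rule, GreedyAV, goes through the projects by popularity and funds each one that still fits. Proportional rules such as Phragmén [3] and Equal-Shares [10] instead give the voters virtual money. Under these rules, each purchase changes what the voters can buy later, so withdrawing one project can affect many others. We ask how large an electorate must be before these effects become hard to exploit.

**Candidate Control.** In candidate control, one adds or deletes a limited number of candidates so that a given candidate wins [1] or loses [8]. Faliszewski et al. [5] classified these problems for participatory budgeting. For the greedy rules, they obtained NP-completeness with binary costs and two voters, and polynomial-time algorithms with unary costs. For Phragmén and Equal-Shares, they obtained NP-completeness with unit costs, using electorates that grow with the instance.

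Schierreich and Sornat [11] then showed that control under the greedy rules is W[1]-hard in the number of controlled projects and NP-hard to approximate within $m^{1-\delta}$. They asked whether some of their results extend to Phragmén and Equal-Shares. In other settings, Yang [13] studied parameterized control for sequential Thiele rules, and Chen et al. [4] studied candidate control in single-winner elections with few voters.

**Performance Analysis.** Following Boehmer et al. [2], Faliszewski et al. use control to measure how close a losing project came to being funded. One measure is the least number of deletions that gets it funded, and another is its chance of being funded after random deletions. NP-completeness leaves several ways of computing such measures open. The number of deletions may be small, an approximate value may suffice, or the electorate may be small. We show that for Phragmén these assumptions do not yield fixed-parameter tractability even when combined, unless FPT = W[P].

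**Contributions.** Our main result (Theorems 2 and 5) is that a fixed set of voters, running Phragmén on unit-cost projects, can evaluate any Boolean circuit. The evaluation survives the deletion of a prescribed number of projects. The circuit is written into the tie-breaking order, and its intermediate values are stored in exponentially small differences between the voters' balances. Some use of the tie-breaking order is unavoidable (Remark 1).

We also show that Equal-Shares with unary costs is easy to control for every fixed number of voters. This separates two rules that have identical entries in the classification of [5]. Table 1 gives an overview. In addition, we prove #P-hardness of counting solutions, including for Equal-Shares with deletions, a case that is excluded in [5, Section 5].

| Rule and costs | Known before | This paper |
|---|---|---|
| Phragmén, unit | NP-complete, unbounded electorate [5] | fully intractable with 41,984 voters (Thms. 2, 5) |
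| Equal-Shares, unit | NP-complete [5] | fully intractable with three supporters per project (Thms. 3, 5) |
| Equal-Shares, unary | NP-complete [5] | in P for every fixed number of voters (Thms. 4, 6) |
| Equal-Shares, binary | NP-complete [5] | fully intractable with one voter (Thms. 1, 5) |
| GreedyAV, binary | NP-complete [5]; W[1]-hard and $m^{1-\delta}$-inapproximable [11] | fully intractable with one voter (Thms. 1, 5) |

*Table 1. Our results hold for both goals and both operations, with the tie-breaking order given in the input. "Fully intractable" (Definition 1) comprises NP-completeness, W[P]-completeness, and hardness of polynomial-time and fixed-parameter approximation.*

## 2 Preliminaries

We write $[h]=\{1,\dots,h\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. An election $E=(P,V,B)$ has $m$ projects with positive integer costs, $n$ voters with approval ballots, and a budget $B$. The voters who approve a project $y$ are its *supporters*, denoted $A(y)$. Projects with the same cost and the same supporters are *copies*. Each election comes with a linear order on the projects, and every tie is resolved in favor of the earlier project. We use the following rules, as defined in [5]. All three are computable in polynomial time.

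**GreedyAV.** The projects are considered in non-increasing order of their numbers of supporters. Each is funded if it fits into the remaining budget.

**Phragmén.** Voters start with no money and earn it at unit rate. As soon as the supporters of an unfunded project jointly hold its cost, the project is funded and their balances drop to zero. Projects that no longer fit into the budget are discarded. With unit costs, the rule thus stops after $B$ purchases, provided that this many are possible.

**Equal-Shares.** Each voter starts with $B/n$. For a vector $b$ of balances, let $q(y,b)$ be the least $q$ such that
$$\sum_{v\in A(y)}\min\{b_v,\;q\cdot\mathrm{cost}(y)\}=\mathrm{cost}(y),$$
or $\infty$ if there is none. The rule repeatedly funds an unfunded project with the least finite value of $q$ and charges each supporter her term of this sum. It stops when all remaining values are infinite. No completion is applied.

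**Control Problems.** Let $f$ be a rule. In $f$-CCDC, we are given an election, an unfunded project $p$, and an integer $r$. We ask whether deleting at most $r$ other projects gets $p$ funded. In $f$-DCDC, the project $p$ is initially funded and should become unfunded. In $f$-CCAC and $f$-DCAC, the goals are the same, but we may add at most $r$ projects from a given set of *spoilers*, which are counted in $m$. A *solution* is a set of projects whose deletion or addition achieves the goal. In the weighted variants, projects have nonnegative weights and $r$ bounds the total weight of the solution.

**Definition 1.** A control problem is *fully intractable* on a class of elections if its restriction to this class has the following properties.

1. It is NP-complete, and it is W[P]-complete when parameterized by $r$.
2. Unless P = NP, for no $\delta\in(0,1)$ can a polynomial-time algorithm find, whenever a solution exists, one of size at most $m^{1-\delta}$ times the minimum.
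3. Unless FPT = W[P], for no computable function $\varphi$ with $\varphi(r)\ge r$ can a fixed-parameter algorithm with parameter $r$ distinguish instances that have a solution of size at most $r$ from those that have none of size at most $\varphi(r)$.

**Computational Problems.** We identify an input of a Boolean circuit with the set $Z\subseteq[h]$ of its true variables. Weighted Circuit Satisfiability asks whether a given circuit accepts a set of a given size $\kappa\in[h]$. This problem is NP-complete, and it is W[P]-complete when parameterized by $\kappa$. The class W[P] contains W[1], W[2], and so on. It consists of the problems decidable in fixed-parameter time with $\psi(\kappa)\log N$ nondeterministic bits, where $N$ is the input size and $\psi$ is computable [7, Chapter 3].

We assume that circuits have the following form. The nodes $1,\dots,s$ are numbered topologically, and the first $h$ of them are the inputs. Every other node is a NOR gate with one or two distinct predecessors. The gate $s$ is the output, and every node is incident to at most three wires. Any circuit can be brought into this form in polynomial time, using trees of negations to distribute values.

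**Definition 2.** Consider an election with a distinguished project $p$ and further projects $w_1,\dots,w_h$, called *switches*. The election *$R$-robustly computes* a circuit $C$ under $f$ if the following holds for every $Z\subseteq[h]$. After removing the switches $w_i$ with $i\notin Z$, and any set of at most $R$ non-switch projects other than $p$, the rule funds $p$ if and only if $C(Z)=1$.

A class of elections is *universal* for $f$ if, given $C$ and $R\ge1$, one can construct such an election from this class in time polynomial in $s$ and $R$, with at most $Rs^{\gamma}$ projects for some constant $\gamma$.

## 3 Deleting Projects

We first show that universality implies all the lower bounds we want. Then we consider the rules one by one.

**Proposition 1.** *If $f$ is polynomial-time computable and a class of elections is universal for $f$, then $f$-CCDC and $f$-DCDC are fully intractable on this class.*

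*Proof.* A solution can be guessed with $O(r\log m)$ bits and checked in polynomial time. Hence, both problems are in NP and in W[P].

Let $(C_0,\kappa)$ be an instance of Weighted Circuit Satisfiability. For the constructive goal, build a circuit $C$ that accepts $Z$ if and only if $[h]\setminus Z$ has size $\kappa$ and is accepted by $C_0$. For the destructive goal, let $C$ be the negation of this circuit. For some $R\ge\kappa$, construct an election that $R$-robustly computes $C$, and set $r=\kappa$. As $\kappa\ge1$, the goal is not met initially. By Definition 2:

> $(\ast)$ A set $D$ of at most $R$ projects other than $p$ is a solution if and only if $\{i: w_i\in D\}$ has size $\kappa$ and is accepted by $C_0$.

Thus a Yes-instance yields a solution of size $\kappa$, while a No-instance yields no solution of size at most $R$. Taking $R=\kappa$ proves property 1, and taking $R=\varphi(\kappa)$ proves property 3.

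For property 2, let $s$ be the number of nodes of $C$ and take $R=s^{\lceil(\gamma+1)/\delta\rceil}$. Then $\kappa m^{1-\delta}\le s^{\gamma+1}R^{1-\delta}\le R$. So an $m^{1-\delta}$-approximation algorithm returns a solution of size at most $R$ exactly for Yes-instances. ∎

### 3.1 GreedyAV

We begin with binary costs, where the remaining budget can store the state of a circuit. Evaluating a circuit through the digits of a greedily reduced number goes back to Karloff and Ruzzo [9]. A variant of this encoding will reappear for Phragmén.

**Theorem 1.** *Elections with one voter and costs encoded in binary are universal for GreedyAV and for Equal-Shares. Hence, for both rules, CCDC and DCDC are fully intractable on this class.*

*Proof.* The voter approves all projects. Both rules then go through the projects in the tie-breaking order and fund those that fit.

Let $\beta_i=4^{s-i}$ and $B=2\sum_{i=1}^s\beta_i$. For $i=1,\dots,s-1$ in turn, we append the following projects to the order.

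- First come the *node-projects* of $i$. Their cost is $2\beta_i+\sum_j\beta_j$, where $j$ ranges over the successors of $i$. A gate has $R+1$ of them. An input has one, which is the switch $w_i$.
- Then come $R+2$ *cleaning projects* of cost $\beta_i$.

The last project is $p$, of cost $2\beta_s$. There are $O(Rs)$ projects.

Remove projects as in Definition 2. We claim that when the rule reaches node $i$, the remaining budget is $\sum_{j\ge i}(2-d_j)\beta_j$, where $d_j\in\{0,1,2\}$ counts the true predecessors of $j$ among the nodes before $i$. This holds for $i=1$.

Suppose that it holds for $i<s$. The terms with $j>i$ sum to less than $\beta_i$, and every successor $j$ of $i$ has $d_j\le1$. So a node-project of $i$ fits if and only if $d_i=0$, and a second one never fits. Hence exactly one is funded if node $i$ is true, and none otherwise. At least two cleaning projects are present, and they reduce the coefficient of $\beta_i$ to zero. This proves the claim for $i+1$.

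Finally, $p$ fits if and only if $d_s=0$, that is, if and only if $C(Z)=1$. ∎

### 3.2 Phragmén

We now come to the main result. With unit costs and a fixed electorate, there are only constantly many kinds of projects, so neither costs nor supporter sets can describe the wires of a circuit.

**Theorem 2.** *Elections with unit costs and exactly 41,984 voters are universal for Phragmén. Hence, Phragmén-CCDC and Phragmén-DCDC are fully intractable on this class. In particular, they are NP-complete, and W[P]-complete with respect to $r$.*

The idea is to make the rule run in almost periodic cycles. The deviation from the periodic schedule is a vector $x\in\mathbb Q^4$. Each cycle starts with an exact tie, and the project that wins it determines a conditional linear update of $x$. We realize these updates as small perturbations of uniform averaging, in the spirit of Turakainen's simulation of general matrices by stochastic ones [12]. Every cycle also shrinks $x$, but this does no harm, since our tests are invariant under scaling. To resist deletions, we use updates that disable their own repetition, so that they can be listed many times and still take effect only once.

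*Proof.* We describe the voters, analyze one cycle, turn cycles into instructions, and finally write a program for the circuit.

**Loads.** We rescale time and money so that each project costs 4096 in the voters' virtual currency. This does not change the sequence of purchases. The *load* of a voter is the last time at which she paid for a project, or 0 if she has not paid yet. For a set $S$ of voters, $\mathrm{load}(S)$ is the sum of their loads. A project supported by $S$ becomes affordable at time
$$t(S)=\frac{4096+\mathrm{load}(S)}{|S|}.$$
In each round, the rule buys an available project with the least $t(S)$ and sets all loads in $S$ to $t(S)$. Loads never decrease, so neither does any $t(S)$.

**Voters.** Let $j,l,k,e$ range over $[4]$, and let $\sigma,\pi,\tau$ range over $\{-1,+1\}$. For each of the 2048 tuples $(j,\sigma;\,l,\pi;\,k,\tau,e)$, we create an *atom*, which is an ordered group of
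$$6+\sigma\tau\,\mathbf 1[l=1\text{ and }j=k]$$
voters. For each of the 32 triples $(k,\tau,e)$, we also create 928 *private* voters. This gives $12288+29696=41984$ voters. We define three families of sets.

- The *row* $X_{j,\sigma}$ is the union of the 256 atoms with the given $(j,\sigma)$.
- The *column* $Y_{l,\pi}$ is the union of the 256 atoms with the given $(l,\pi)$.
- The *cell* $H_{k,\tau,e}$ consists of the 64 atoms and the private voters with the given $(k,\tau,e)$.

The 8 rows partition the non-private voters, and so do the 8 columns. The 32 cells partition all voters. Summing over the signs shows that rows and columns have 1536 voters, that cells have 1312 voters, and that
$$|X_{j,\sigma}\cap Y_{l,\pi}|=192,\qquad |Y_{l,\pi}\cap H_{k,\tau,e}|=48,\qquad |X_{j,\sigma}\cap H_{k,\tau,e}|=48+2\sigma\tau\,\mathbf 1[j=k].\tag{1}$$

**Letters.** A *letter* is a triple $a=(M,\alpha,g)$ with $M\in\{-1,0,1\}^{4\times4}$ and $\alpha,g\in\{-1,0,1\}^4$. It defines the maps
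$$F_a(x)=Mx+2\alpha,\qquad G_a(x)=\langle g,x\rangle .$$
For the atom $\mathcal A$ indexed by $(j,\sigma;l,\pi;k,\tau,e)$, let
$$\Delta_a(\mathcal A)=\begin{cases}\sigma\tau M_{jk}&\text{if }l=2,\\ \pi\tau g_k&\text{if }l=3\text{ and }j=1,\\ -\sigma\alpha_j&\text{if }l=4\text{ and }k=1,\\ 0&\text{otherwise.}\end{cases}$$
The set $T_a$ consists of the first $|\mathcal A|-5-\Delta_a(\mathcal A)$ voters of each atom $\mathcal A$. This number equals $1+\sigma\tau\mathbf 1[j=k]$ if $l=1$ and $1-\Delta_a(\mathcal A)$ otherwise, so it lies in $\{0,1,2\}$. We have
$$|T_a\cap H_{k,\tau,e}|=64,\qquad |T_a\cap Y_{l,\pi}|=256,\qquad |T_a\cap X_{j,\sigma}|=256+16\sigma\alpha_j.\tag{2}$$
Indeed, within a cell all signed terms cancel when we sum over $\sigma$ and $\pi$. Within a column they cancel over $\sigma$ and $\tau$. Within a row they cancel over $\tau$, except in the 16 atoms with $l=4$ and $k=1$. In particular, $|T_a|=2048$.

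The first three cases in the definition of $\Delta_a$ cover $512+128+128$ atoms. On the other 1280 atoms, $T_a$ does not depend on $a$ and has 1280 voters in total. Thus, for all letters $a$ and $a'$,
$$|T_a\cap T_{a'}|\ge1280.\tag{3}$$

Our election will contain copies of a project supported by each row, each column, and each cell. It will also contain a sequence of *letter-projects*, given by a word, in which an occurrence of $a$ is a project supported by $T_a$. The tie-breaking order lists the column copies, then the row copies, then the cell copies, and then the letter-projects in the order of the word.

**One cycle.** We say that the rule is in *state* $x\in\mathbb Q^4$ if $\|x\|_\infty\le10^{-3}$ and, for some $t_0$, every voter of every cell $H_{k,\tau,e}$ has load $t_0+\tau x_k$. The initial state is $0$. Let
$$\rho=\tfrac{29}{41},\qquad K=22272,\qquad \varepsilon=1/K.$$
A letter $a$ is *active* at $x$ if $\|F_a(x)\|_\infty>|G_a(x)|$, and *idle* otherwise.

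**Claim 1.** *Suppose that the rule is in state $x$, that it may make at least 41 more purchases, and that a copy of every row, column, and cell is available. Let $a$ be the letter of the first available letter-project. Then the next 41 purchases are:*

- *this letter-project;*
- *one copy of each row if $a$ is active at $x$, and one copy of each column otherwise;*
- *one copy of each cell.*

*Afterwards, the state is $\rho\,(x+\varepsilon F_a(x))$ if $a$ is active, and $\rho x$ otherwise.*

*Proof.* Shift time so that $t_0=0$, and write $F=F_a(x)$ and $G=G_a(x)$.

*The first purchase.* By (2), every set $T_{a'}$ meets all cells equally. Its load is therefore 0, and $t(T_{a'})=2$ exactly. Rows, columns, and cells have at most 1536 voters, so their times are at least $8/3-10^{-3}$. Hence the first available letter-project is bought at time 2.

*The next eight purchases.* Each atom $\mathcal A$ has $5+\Delta_a(\mathcal A)$ voters outside $T_a$, and they still have load $\tau x_k$. Sum these loads over a row. The constant 5 and the terms with $l=4$ cancel over $\tau$, and the terms with $l=3$ cancel over $\pi$. Over a column, the constant cancels over $\tau$, and the terms with $l\in\{2,4\}$ cancel over $\sigma$. What remains is
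$$\mathrm{load}(X_{j,\sigma}\setminus T_a)=16\sigma(Mx)_j,\qquad \mathrm{load}(Y_{l,\pi}\setminus T_a)=16\pi G\,\mathbf 1[l=3].$$
The voters of $T_a$ have load 2, so (2) gives
$$t(X_{j,\sigma})=3+\frac{\sigma F_j}{96},\qquad t(Y_{l,\pi})=3+\frac{\pi G}{96}\,\mathbf 1[l=3].\tag{4}$$
Since $|F_j|,|G|\le2.004$, all these times lie in $[2.979,\,3.021]$. By (3) and (2), every letter set $T_{a'}$ and every cell $H$ satisfy
$$t(T_{a'})\ge\frac{4096+2\cdot1280}{2048}-10^{-3}>3.2,\qquad t(H)\ge\frac{4096+2\cdot64}{1312}-10^{-3}>3.2 .$$
By (4), the earliest row has time $3-\|F\|_\infty/96$, and the earliest column has time $3-|G|/96$. Columns win ties. So the next purchase is a row if $a$ is active, and a column otherwise.

Suppose that it is a row. Each of its voters had load at most 2, so her load grows by at least $0.979$. By (1), the time of every column grows by at least $0.979\cdot192/1536>0.12$, and now exceeds $3.09$. A row that has been bought has time above 5. The times of the other rows do not change, because rows are disjoint. Hence the rule buys one copy of each row, at the times in (4), before it buys anything else. If the first of these purchases is a column, the same argument applies with rows and columns exchanged.

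*The last 32 purchases.* Now every non-private voter has load at least $2.979$. So all rows, columns, and letter sets have time above $4.9$. If the rows were bought, then (1) and (4) give
$$\mathrm{load}(H_{k,\tau,e})=928\,\tau x_k+\sum_{j,\sigma}\bigl(48+2\sigma\tau\mathbf 1[j=k]\bigr)\Bigl(3+\frac{\sigma F_j}{96}\Bigr)=928\,\tau x_k+1152+\frac{\tau F_k}{24}.$$
If the columns were bought, the terms containing $G$ cancel over $\pi$, and the load is $928\,\tau x_k+1152$.

Note that $4096+1152=4\cdot1312$, that $928/1312=\rho$, and that $928\cdot24=K$. Therefore, in both cases, $t(H_{k,\tau,e})=4+\tau x'_k$, where $x'$ is the vector stated in the claim. Moreover,
$$\|x'\|_\infty\le\rho\,(10^{-3}+2.004\,\varepsilon)<10^{-3}.$$
The cells are disjoint, and a cell that has been bought has time above 7. So one copy of each cell is bought next, and the rule reaches state $x'$. ◀

**Instructions.** Write the state as $x=(U,c,u,z)$, and let $\lambda=1+\varepsilon$. By Bernoulli's inequality, $\lambda^K\ge2$. The coordinate $U$ will be a large reference value, $c$ will be a flag, and the data will be the single number $\xi=z/(\varepsilon u)$.

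A *program* is a sequence of instructions acting on $\xi$, which is initially 0. Each instruction has one of the four operations
$$\xi\leftarrow\lambda\xi,\qquad \xi\leftarrow\xi/\lambda,\qquad \xi\leftarrow\xi+1,\qquad \xi\leftarrow\xi-1 .$$
A *plain* instruction is always executed. A *guarded* instruction is executed if and only if $\xi\ge0$. An *optional* instruction has a switch and is executed if and only if this switch is present. We use nine letters.

| Letter | $F(U,c,u,z)$ | $G(U,c,u,z)$ |
|---|---|---|
| seed | $(2,0,2,0)$ | $0$ |
| grow | $(U,0,0,0)$ | $0$ |
| mul | $(0,U,0,z)$ | $U+c-u$ |
| div | $(0,U,u,0)$ | $U+c-u$ |
| inc | $(0,U,0,u)$ | $U+c-u$ |
| dec | $(0,U,0,-u)$ | $U+c-u$ |
| skip | $(0,U,0,0)$ | $U+c+z$ |
| reset | $(0,-U,0,0)$ | $U-c$ |
| end | $(U,0,0,0)$ | $U+z$ |

When active, the *operation letters* mul, div, inc, and dec perform the four operations on $\xi$, in the order listed above.

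The word of a program with $J$ instructions starts with
$$\text{seed}^{R+1}\ \text{grow}^{R+J+15K},$$
where exponents denote repetition. It continues with one block per instruction. If $o$ is the operation letter of the instruction, its block is

- $o^{R+1}\,\text{reset}^{R+1}$ if the instruction is plain;
- $\text{skip}^{R+1}\,o^{R+1}\,\text{reset}^{R+1}$ if it is guarded;
- $o\ \text{reset}^{R+1}$ if it is optional, where the single occurrence of $o$ is the switch.

**Claim 2.** *Remove from this word any switches and at most $R$ other letters. Starting from $x=0$, apply the updates of Claim 1 for the remaining letters. In the final state, $u>0$, $|z|<\varepsilon U$, and $z/(\varepsilon u)$ is the result of the program.*

*Proof.* The letter seed is always active, and at least one occurrence survives. So the seeds produce a state $(u_0,0,u_0,0)$ with $u_0>0$. For all later letters, $F$ and $G$ are linear. Scaling the state by a positive number thus commutes with the updates and does not affect the claim. We may therefore omit the factor $\rho$ from now on.

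The letter grow is active and multiplies $U$ by $\lambda$. After the prefix, we have $U\ge\lambda^{J+15K}u_0$, $u=u_0$, and $c=z=0$. The blocks do not change $U$. Each operation keeps $u$ positive and multiplies $\max\{u,|z|\}$ by at most $\lambda$. As long as at most $J$ operations have been performed, we thus have
$$\max\{u,|z|\}\le\lambda^{J}u_0\le2^{-15}U<\varepsilon U.$$
Under this bound, every letter of a block has $\|F\|_\infty=U$, so it is active if and only if $|G|<U$. For $c\in\{0,\varepsilon U\}$, this means the following.

- An operation letter is active if and only if $c=0$. It then performs its operation and sets $c=\varepsilon U$.
- The letter skip is active if and only if $c=0$ and $z<0$. It then sets $c=\varepsilon U$.
- The letter reset is active if and only if $c=\varepsilon U$. It then sets $c=0$.

At least one letter survives from each run of length $R+1$. By induction, every block starts and ends with $c=0$. It performs its operation exactly once if the instruction is to be executed, and not at all otherwise. In particular, the number of operations never exceeds $J$. ◀

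**A program for the circuit.** Let $\beta_i=\lambda^{2K(s-i)}$, so that $\beta_i\ge4\beta_{i+1}$. To add or subtract $\beta_i$, we divide by $\lambda$ exactly $2K(s-i)$ times, add or subtract 1, and multiply by $\lambda$ exactly $2K(s-i)$ times. To make this step guarded or optional, we make only its middle instruction guarded or optional. This is correct because scaling preserves the sign of $\xi$. The program is as follows.

1. For each input $i$, add $\beta_i$ and then optionally subtract $\beta_i$. The switch of this subtraction is $w_i$.
2. For $i=1,\dots,s-1$:
   - (a) subtract $\beta_i$;
   - (b) for each successor $j$ of $i$, add $\beta_j$ and then, if $\xi\ge0$, subtract $\beta_j$;
   - (c) do twice: if $\xi\ge0$, subtract $\beta_i$;
   - (d) add $\beta_i$.
3. Subtract $\beta_s$.

It has $J=O(s^2)$ instructions.

**Claim 3.** *If the switches present are those indexed by $Z$, then the result of the program is negative if and only if $C(Z)=1$.*

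*Proof.* We show that before node $i$ is handled, $\xi=\sum_{j\ge i}d_j\beta_j$. Here $d_j=\mathbf 1[j\notin Z]$ for an input $j$. For a gate $j$, the digit $d_j$ counts its true predecessors among the nodes before $i$. In both cases, node $i$ is true if and only if $d_i=0$. Step 1 establishes the invariant for $i=1$.

While the digits $d_j$ with $j>i$ lie in $\{0,1,2\}$, their contribution lies in $[0,\beta_i)$. So $\xi\ge0$ if and only if the coefficient of $\beta_i$ is nonnegative. After (a), this coefficient is $d_i-1$, which is nonnegative if and only if node $i$ is false.

Each successor $j$ has $d_j\le1$ before (b), so the digits stay in $\{0,1,2\}$ throughout (b). Hence (b) increases $d_j$ by one if node $i$ is true, and leaves it unchanged otherwise. Step (c) brings the coefficient of $\beta_i$ from $\{-1,0,1\}$ to $-1$, and (d) brings it to 0. This proves the invariant for $i+1$.

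The final result is $(d_s-1)\beta_s$, which is negative if and only if the output gate is true. ◀

**The election.** Let $L_0=O(Rs^2)$ be the length of the word of this program, and let $L=2L_0+R+1$. We append $\text{end}^{L+R}$ to the word. We create $L+R$ copies of each row, column, and cell, and we set $B=41L$ in terms of the unit costs. The distinguished project $p$ is copy number $L_0+R+1$ of the row $X_{1,+1}$ in the tie-breaking order. The election has $O(Rs^2)$ projects and can be constructed in polynomial time.

Remove projects as in Definition 2. At least $L$ letter-projects remain, and so do at least $L$ copies of each row, column, and cell. By Claim 1, the rule performs exactly $L$ cycles. At most $L_0$ of them process the word of the program, and all later ones process the letter end.

By Claim 2, we have $|z|<\varepsilon U$ when the first end is reached. So this letter is active if and only if $z<0$. Up to the common factor $\rho$, it can only increase $U$, and thus all its occurrences behave alike. By Claims 2 and 3, they are active if and only if $C(Z)=1$.

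Exactly one copy of $X_{1,+1}$ is bought in each active cycle and none in an idle one, and copies are bought in the tie-breaking order. If $C(Z)=1$, there are at least $L-L_0=L_0+R+1$ active cycles, so $p$ is funded. If $C(Z)=0$, there are at most $L_0$ active cycles, while at least $L_0$ surviving copies precede $p$. So $p$ is not funded.

The election therefore $R$-robustly computes $C$, and Proposition 1 completes the proof. ∎

**Remark 1.** The construction interleaves different kinds of projects in the tie-breaking order. Unless P = NP, this is necessary. Suppose that costs are unit, that $n$ is fixed, and that copies are consecutive in the order. Then the fate of $p$ depends only on how many projects of each of the $2^n$ kinds are present, where the copies before and after $p$ are counted separately. All such counts can be tried in polynomial time.

### 3.3 Equal-Shares

With an unbounded electorate, Equal-Shares obeys the same lower bounds. We use the construction by which Fitzsimmons et al. [6, Theorem 12] showed that computing this rule is P-hard, and we add copies to protect it from deletions.

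**Theorem 3.** *Elections with unit costs in which every project has exactly three supporters are universal for Equal-Shares. Hence, Equal-Shares-CCDC and Equal-Shares-DCDC are fully intractable on this class.*

*Proof.* Create one voter for each wire, and assign her to both of its endpoints. Add private voters so that every node has exactly three voters. Add at most two voters with empty ballots so that 3 divides $n$, and set $B=n/3$.

Each input $i$ has one project, the switch $w_i$. The output gate has one project, $p$. Every other gate has $R+1$ projects. The projects of a node are supported by its three voters, and the tie-breaking order follows the numbering of the nodes.

Every voter starts with $1/3$. A project is thus affordable exactly when none of its supporters has paid before. In that case it has $q=1/3$, and buying it takes all their money. So the rule goes through the nodes in order. It funds one project of a node if and only if such a project is present and no project of a predecessor was funded. After removals as in Definition 2, every gate still has a project. By induction, the nodes with a funded project are exactly the true ones. ∎

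A fixed electorate, however, cannot support such a simulation with small costs, unless P = NP. Money is never replenished under Equal-Shares, so the rule makes at most $2n$ passes over the tie-breaking order. We guess the balances between the passes and simulate all passes at once. This extends the dynamic programming over the remaining budget that is used for GreedyAV in [5].

**Theorem 4.** *For every fixed number of voters, if costs are encoded in unary, then Equal-Shares-CCDC and Equal-Shares-DCDC can be solved in polynomial time. This also holds for the weighted variants, with weights encoded in binary.*

*Proof.* Let $\Gamma$ be the total cost of all projects. Let $\mathcal B$ be the set of balance vectors whose entries are nonnegative multiples of $1/(n!)^{n+1}$ in the interval $[B/n-\Gamma,\,B/n]$. Then $|\mathcal B|\le(\Gamma(n!)^{n+1}+1)^n$, which is polynomial for fixed $n$.

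**Claim 4.** *When the rule is run on any subset of the projects, all balance vectors lie in $\mathcal B$, and the purchases use at most $2n$ distinct values of $q$.*

*Proof.* Call a round *exhausting* if some positive balance drops to zero in it. There are at most $n$ such rounds. In any other round, the $k\in[n]$ supporters with positive balances pay equally, so $q=1/k$. This gives at most $2n$ values.

The initial balances, and the payments in non-exhausting rounds, are multiples of $1/n!$. In an exhausting round, some supporters pay their whole balances and the others split the rest equally. This multiplies the common denominator by a number in $[n]$. So all balances are multiples of $1/(n!)^{n+1}$. Finally, no voter spends more than $\Gamma$. ◀

Lowering balances cannot lower $q(y,b)$. Hence the values of successive purchases are non-decreasing, and purchases with the same value follow the tie-breaking order.

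A *plan* consists of a number $t\in\{0,\dots,2n\}$, finite values $q_1<\dots<q_t$, and vectors $b^1,\dots,b^{t+1}\in\mathcal B$. Each $q_i$ must equal $q(y,b)$ for some project $y$ and some $b\in\mathcal B$, and $b^1$ must be the vector of initial balances. There are polynomially many plans.

Given a plan and a set $S$ of projects, the *sweep* of $S$ maintains vectors $a^1,\dots,a^t$, initially $a^i=b^i$. It takes the projects $y\in S$ in the tie-breaking order, and for each of them it tries $i=1,\dots,t$ in turn:

- If $q(y,b^i)<q_i$, the sweep fails.
- Otherwise, if $q(y,a^i)=q_i$, then $y$ is *bought in pass $i$*. Its supporters are charged in $a^i$ as under the rule, and the sweep moves on to the next project.

The sweep also fails if a project $y$ is bought in no pass and $q(y,b^{t+1})<\infty$, or if some $a^i$ leaves $\mathcal B$. It *succeeds* if it reaches the end without failing and then $a^i=b^{i+1}$ for all $i$.

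**Claim 5.** *A successful sweep of $S$ buys exactly the projects that the rule funds on $S$. For every $S$, the sweep succeeds for some plan.*

*Proof.* Consider a successful sweep. Assume inductively that the rule starts by buying the projects of passes $1,\dots,i-1$ and thereby reaches the balances $b^i$. Every other project was tried in pass $i$. So its value is at least $q_i$ at $b^i$, and at all later balances. A project skipped in pass $i$ had a value above $q_i$ when it was skipped, and it keeps such a value. Thus each project bought in pass $i$ is, at that point, the earliest remaining project of least value, and the rule buys it next. The pass ends with the balances $b^{i+1}$. After pass $t$, no remaining project is affordable, so the rule stops.

For the second statement, let $q_1,\dots,q_t$ be the values used by the rule on $S$. Let $b^i$ be the balances before its first purchase with value $q_i$, and let $b^{t+1}$ be the final balances. We argue by induction along the order. When the sweep reaches $y$, the vector $a^i$ results from $b^i$ by those of the rule's purchases with value $q_i$ that precede $y$ in the order. In particular, $a^i$ occurs in the run of the rule, so it lies in $\mathcal B$.

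Suppose that the rule does not buy $y$ with a value below $q_i$. Then $q(y,b^i)\ge q_i$, since $q_i$ is the least value at $b^i$. If the rule buys $y$ with value $q_i$, it does so at the balances $a^i$, so $q(y,a^i)=q_i$. Conversely, if $q(y,a^i)=q_i$, then at $a^i$ the rule cannot stop, move to a larger value, or buy a later project. So it buys $y$. Hence the sweep treats $y$ as the rule does. Projects that the rule never buys are unaffordable at $b^{t+1}$, and so the sweep succeeds. ◀

For each plan, we build a layered graph. A node consists of a position in the tie-breaking order and a tuple $(a^1,\dots,a^t)\in\mathcal B^t$. A node at the position of a project $y$ has at most two outgoing arcs.

- The first arc *keeps* $y$. It has weight 0 and performs the step of the sweep, provided that this step does not fail.
- The second arc *omits* $y$. It has the weight of $y$ and leaves the tuple unchanged.

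For $y=p$, we allow only the first arc, and only if the step buys $p$ (for the constructive goal) or does not buy $p$ (for the destructive goal).

By Claim 5, the least weight of a solution equals the least weight, over all plans, of a path from $(b^1,\dots,b^t)$ in the first layer to $(b^2,\dots,b^{t+1})$ in the last. Each graph has $(m+1)|\mathcal B|^t$ nodes, so the total time is polynomial for fixed $n$. ∎

## 4 Adding Projects

Definition 2 treats the presence of a switch as an input bit, regardless of whether the switch was added or merely not deleted. So no new constructions are needed here.

**Theorem 5.** *The problems $f$-CCAC and $f$-DCAC are fully intractable in each of the following settings:*

- *$f$ is Phragmén, costs are unit, and there are 41,984 voters;*
- *$f$ is Equal-Shares, costs are unit, and every project has three supporters;*
- *$f$ is GreedyAV or Equal-Shares, costs are binary, and there is one voter.*

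*In each setting, it is NP-hard even to decide whether a solution of any size exists.*

*Proof.* Membership in NP and W[P] follows as in Proposition 1. Given an instance $(C_0,\kappa)$ of Weighted Circuit Satisfiability, let $C$ accept exactly the sets of size $\kappa$ that $C_0$ accepts. For the destructive goal, negate $C$. By Theorem 1, 2, or 3, construct an election that 1-robustly computes $C$. Make its switches the spoilers, and set $r=\kappa$.

The goal is not met initially, and the solutions correspond exactly to the sets of size $\kappa$ accepted by $C_0$. So a Yes-instance has a solution of size $\kappa$, and a No-instance has no solution at all. All claims follow. ∎

**Theorem 6.** *For every fixed number of voters, if costs are encoded in unary, then Equal-Shares-CCAC and Equal-Shares-DCAC can be solved in polynomial time. This also holds for the weighted variants, with weights encoded in binary.*

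*Proof.* Use the graphs from Theorem 4 for all projects, including the spoilers. A project that is not a spoiler must be kept, at weight 0. A spoiler may be omitted at weight 0 or kept at its own weight. Correctness again follows from Claim 5. ∎

## 5 Counting Solutions

The probability that a losing project is funded after a uniformly random set of $r$ other projects is deleted equals the number of solutions of size $r$ divided by $\binom{m-1}{r}$. Our reductions also settle the complexity of this count.

**Corollary 1.** *In each setting of Theorem 5, and for each of the four control problems, counting the solutions of size $r$ is #P-hard under Turing reductions.*

*Proof.* For deletion, take $r=R=\kappa$ in the proof of Proposition 1. By $(\ast)$, the solutions of size $r$ are in bijection with the sets of size $\kappa$ accepted by $C_0$. For addition, the proof of Theorem 5 gives the same bijection. Summing over $\kappa$ and evaluating $C_0(\emptyset)$ gives the number of satisfying assignments of $C_0$, which is #P-hard to compute. ∎

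## 6 Conclusions

We have shown that candidate control under Phragmén is NP-complete, W[P]-complete, and hard to approximate with unit costs and a fixed number of voters, when the tie-breaking order is part of the input. Under Equal-Shares, a fixed number of voters makes control tractable as long as costs are encoded in unary.

We did not optimize the constant 41,984, and the smallest electorate for which unit-cost control under Phragmén is hard remains unknown. The exponent of our algorithm for Equal-Shares depends on the number of voters, and we do not know whether the unit-cost case is fixed-parameter tractable in this parameter. Our algorithm also does not cover the completion methods that are used with Equal-Shares in practice.

## References

[1] J. Bartholdi III, C. Tovey, and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling* 16, 1992.

[2] N. Boehmer, P. Faliszewski, Ł. Janeczko, D. Peters, G. Pierczyński, Š. Schierreich, P. Skowron, and S. Szufa. Evaluation of project performance in participatory budgeting. *IJCAI*, 2024.

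[3] M. Brill, R. Freeman, S. Janson, and M. Lackner. Phragmén's voting methods and justified representation. arXiv:2102.12305.

[4] J. Chen, P. Faliszewski, R. Niedermeier, and N. Talmon. Elections with few voters: Candidate control can be easy. arXiv:1411.7812.

[5] P. Faliszewski, Ł. Janeczko, D. Knop, J. Pokorný, Š. Schierreich, M. Słuszniak, and K. Sornat. Participatory budgeting project strength via candidate control. arXiv:2601.16511. Extended abstract in *IJCAI*, 2025.

[6] Z. Fitzsimmons, Z. R. Hassan, and E. Hemaspaandra. On the parallelizability of approval-based committee rules. arXiv:2501.15006.

[7] J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[8] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Anyone but him: The complexity of precluding an alternative. *Artificial Intelligence* 171, 2007.

[9] H. Karloff and W. Ruzzo. The iterated mod problem. *Information and Computation* 80, 1989.

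[10] D. Peters, G. Pierczyński, and P. Skowron. Proportional participatory budgeting with additive utilities. *NeurIPS*, 2021.

[11] Š. Schierreich and K. Sornat. Algorithms for candidate control in greedy participatory budgeting rules. arXiv:2607.25723.

[12] P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society* 21, 1969.

[13] Y. Yang. On the parameterized complexity of controlling approval-based multiwinner voting: Destructive model & sequential rules. arXiv:2304.11927.
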